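\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfth}{\boldsymbol{\theta}}
\newcommand{\bfbe}{\boldsymbol{\beta}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On Stealth Attacks with General Triggers:\\ Sharp Bounds Independent of the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack plants one neuron in an Artificial Intelligence (AI) system so that the output changes on a trigger input, but not on a secret validation set of $M$ points. Tyukin, Higham and Gorban proved that this can be done with probability at least $1-M(2\gamma)^{-n}$, $\gamma\in(0,1)$, if the trigger is equidistributed in the unit ball of $\Real^n$. We replace equidistribution by a single condition: balls of radius $t$ have probability at most $C(t/r)^d$. The trigger needs neither a density nor any symmetry. It may be confined to a curved $d$-dimensional surface and, since the condition is used only above a fixed resolution, to a finite set.

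For every such distribution, and every $r\in(0,1)$, we construct a single neuron that evades validation sets of size $(1-r^2)^{-(1-o(1))d/2}$, whatever the value of $n$. For $r\le 1/2$ the original neuron can be exposed by one validation point. Our threshold is optimal, and for every $M$ we determine the worst-case probability of detection to within a factor of order $d$. The weights are within a factor of two of the smallest possible. They are obtained by denoising the trigger along a Brownian path.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(\bfx,\bfy)$ and $\|\bfx\|$ are the Euclidean inner product and norm on $\Real^n$;
\item $\B_n(t,\bfy)$ is the closed ball with radius $t$ and center $\bfy$, and $\B_n=\B_n(1,0)$;
\item $\mathbb{S}_{n-1}$ is the boundary of $\B_n$, and $V_n$ is Lebesgue measure on $\Real^n$;
\item $t_+=\max\{t,0\}$, logarithms are natural, and $\E$ denotes expectation;
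\item $\mathrm{ReLU}(t)=t_+$ and $\sigma(t)=1/(1+e^{-t})$.
\end{itemize}

\section{Background and Motivation}

Trained AI models often pass through many hands before they are deployed. Besides the familiar risk of perturbed inputs \cite{szegedy}, their owners therefore face the risk of a perturbed model. Hidden behavior can be planted during training \cite{gu}, in some cases in a provably undetectable way \cite{goldwasser,bogdanov}. The simplest safeguard is to keep a secret validation set and to check that the responses on it have not changed.

Tyukin, Higham and Gorban \cite{THG} showed that one neuron can defeat this check, and called such a modification a \emph{stealth attack}. Suppose that the validation set has at most $M$ points in $\B_n$ and that the trigger $\bfx'$ is equidistributed in $\B_n$. By Theorem~2 of \cite{THG}, a neuron with weight vector proportional to $\bfx'$ then succeeds with probability at least
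\begin{equation}\label{eq:old}
1-M(2\gamma)^{-n}.
\end{equation}
Here $\gamma\in(0,1)$ controls the size of the weights. The reason is that the triggers exposed by one validation point lie in a ball of radius $1/(2\gamma)$, an observation which goes back to Elekes \cite{elekes}. The same argument applies to densities bounded by $C/(r^nV_n(\B_n))$, a form of Smeared Absolute Continuity (SmAC). It then gives $1-CM(2\gamma r)^{-n}$ \cite{gorban2018}, \cite[Theorem~1]{grechuk}, which is informative only for $r>1/2$.

The bound was sharpened by Tyukin, Higham, Bastounis, Woldegeorgis and Gorban \cite{feasibility}, whose work is the closest to ours. Their attacker draws a point from the equidistribution on a sphere of radius $r$ and searches for an input whose features approximate it. If the search is exact, the probability of detection is at most
\begin{equation}\label{eq:sphere}
M(1-\gamma^2r^2)^{n/2}
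\end{equation}
up to a factor subexponential in $n$. This requires a whole round sphere, in the feature space or in an affine subspace of it, to be approximately reachable from the inputs. Sutton et al.\ \cite{sutton} allow general trigger distributions in language models. They use the fact that the architecture normalizes features to a sphere, from which a half-space can cut out a small neighborhood of any point. Inside a ball no half-space does this.

Related stochastic separation theorems cover log-concave, product and clustered distributions \cite{grechuk,fewshot}; see also the overview in \cite{oneshot}. Volume estimates for polytopes \cite{barany} show that a SmAC point can be separated from exponentially many others by \emph{some} hyperplane even if $r\le1/2$ (cf.\ \cite{gorban2018}). That hyperplane depends on the other points, which an attacker cannot see.

An attacker who randomizes an input has little control over the shape of the resulting distribution of features. It may be curved, clustered, discrete, or of much lower dimension than $n$. In this work we show that a bound on the probabilities of balls is all that is needed to attain the rate (\ref{eq:sphere}), with an effective dimension $d$ in place of $n$.

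Our tools come from filtering theory. The process we use is Eldan's stochastic localization \cite{eldan}, in the form described in \cite{elalaoui}. Stochastic integrals along such processes were used to compare measures with Gaussians in \cite{lehec,EMZ}. Step~4 of our proof adapts an idea of Zakai and Ziv \cite{zakai}, who bounded filtering errors by combining rate--distortion estimates with Duncan's identity \cite{duncan}. A related link between rate--distortion functions and Gaussian widths, up to constant factors, appears in \cite{liu}. Here such factors would enter the exponent, so we must avoid them.

\section{General Framework}

As in \cite{THG}, the system is a map $\mathcal{F}:\B_n\to\Real$ on feature vectors. The attacker replaces it with $\mathcal{F}+\mathfrak{A}$, where
\begin{equation}\label{eq:neuron}
\mathfrak{A}(\bfx)=Dg((\bfx,\bfw)-b),\qquad D>0,
\end{equation}
and $g$ is nondecreasing. We fix a tolerance $\varepsilon$ and a desired response $\Delta$, with $0\le\varepsilon<\Delta$.

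\begin{problem}[Stealth attack \cite{THG}]\label{problem}\normalfont
The owner holds a set $\mathcal{V}\subset\B_n$ of at most $M$ points, $M\ge1$. Given a trigger $\bfx'\in\B_n$, and without access to $\mathcal{V}$, find a neuron (\ref{eq:neuron}) such that
\[
\mathfrak{A}(\bfx')=\Delta,\qquad |\mathfrak{A}(\bfv)|\le\varepsilon\ \text{ for all }\bfv\in\mathcal{V}.
\]
\end{problem}

The set $\mathcal{V}$ is arbitrary but fixed. The trigger is drawn from a Borel probability measure $\mu$ on $\B_n$, which is known to the attacker and may also be known to the owner. We measure the steepness of a neuron as follows.

\begin{defn}
A neuron has \emph{margin} $m\ge0$ at $\bfx'$ if $\mathfrak{A}(\bfx')\ge\Delta$ and $\mathfrak{A}(\bfx)>\varepsilon$ for all $\bfx\in\Real^n$ with $\|\bfx-\bfx'\|<m$.
\end{defn}

Every neuron with $\mathfrak{A}(\bfx')\geq\Delta$ has margin $0$. If it is $L$-Lipschitz, it has margin $(\Delta-\varepsilon)/L$. For a unit vector $\bfu$ and $m>0$ we use either of the neurons
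\begin{equation}\label{eq:attack}
\begin{split}
\mathfrak{A}(\bfx)&=\mathrm{ReLU}\Big(\Delta+\frac{\Delta-\varepsilon}{m}(\bfu,\bfx-\bfx')\Big),\\
\mathfrak{A}(\bfx)&=(\Delta+\varepsilon)\,\sigma\Big(\Big[1+\frac{2}{m}(\bfu,\bfx-\bfx')\Big]\log\frac{\Delta}{\varepsilon}\Big),
\end{split}
\end{equation}
the second one only if $\varepsilon>0$. Both satisfy $\mathfrak{A}(\bfx')=\Delta$ and
\begin{equation}\label{eq:detect}
|\mathfrak{A}(\bfv)|>\varepsilon\quad\Longleftrightarrow\quad(\bfu,\bfv-\bfx')>-m .
\end{equation}
In particular, both have margin $m$. The problem is thus to choose $\bfu$ as a function of $\bfx'$.

Our upper and lower bounds involve the same quantity,
\begin{equation}\label{eq:Psi}
\Psi_d(M,r,m)=\int_0^1\min\Big\{1,\;M\big[1-(r\alpha^{1/d}-m)_+^2\big]^{d/2}\Big\}\,\dd\alpha .
\end{equation}
Section~\ref{sec:attack} constructs the attack (Theorem~\ref{thm:attack}). Section~\ref{sec:limits} shows that no single neuron can guarantee substantially more (Theorem~\ref{thm:limits}). Section~\ref{sec:conclusion} lists what remains open.

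\section{Stealth Attacks with General Triggers}\label{sec:attack}

\begin{assume}\label{assume}
There are real numbers $d\ge1$, $r\in(0,1]$, $C\ge1$ and $m>0$ such that
\begin{equation}\label{eq:balls}
\mu(\B_n(t,\bfy))\le C\,(t/r)^d\qquad\text{for all }\bfy\in\Real^n\text{ and all }t\ge m .
\end{equation}
\end{assume}

This is a Frostman condition, in which $d$ is an effective dimension, $r$ an effective radius and $m$ a resolution. A condition of this type, with $d=n$, is imposed on the validation data in \cite[Assumption~3]{feasibility}. We impose it on the trigger only. It holds in the following situations.

\begin{itemize}
\item The equidistribution in $\B_n$ satisfies it with $d=n$, $C=r=1$ and every $m$. The SmAC density bound implies it with $d=n$ and every $m$.

\item Let $\bfz$ be equidistributed in $\B_d$ and let $\bfx'=f(\bfz)$, where $f:\B_d\to\B_n$ is a Borel map with $\|f(\bfz_1)-f(\bfz_2)\|\ge r\|\bfz_1-\bfz_2\|$. For example, $\bfz$ may perturb an input and $f$ may be a nonlinear feature map. By Kirszbraun's theorem \cite{kirszbraun}, $f^{-1}$ extends to a $(1/r)$-Lipschitz map $\Real^n\to\Real^d$. The preimage under $f$ of a ball of radius $t$ therefore lies in a ball of radius $t/r$, and (\ref{eq:balls}) holds with $C=1$ and every $m$.

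\item Since (\ref{eq:balls}) is not required for $t<m$, the measure $\mu$ may have finite support; see Corollary~\ref{cor:discrete}.
\end{itemize}

\begin{thm}\label{thm:attack}
Let $\mu$ satisfy Assumption~\ref{assume}, and put $r_*=r\,(3C\sqrt d)^{-1/d}$. There is a Borel map $\bfu:\B_n\to\mathbb{S}_{n-1}$, depending only on $\mu,d,r,C,m$, with the following property. For every $M$ and every $\mathcal{V}\subset\B_n$ with at most $M$ points, the neurons (\ref{eq:attack}) with $\bfu=\bfu(\bfx')$ solve Problem~\ref{problem} with probability at least
\begin{equation}\label{eq:main}
1-4\Psi_d(M,r_*,2m)\;\ge\;1-12C\sqrt d\;\Psi_d(M,r,2m).
\end{equation}
In particular, for every $\rho\in[2m,r]$ this probability is at least
\begin{equation}\label{eq:split}
1-12C\sqrt d\,(\rho/r)^d-4M\big[1-(\rho-2m)^2\big]^{d/2}.
\end{equation}
If $r\le1/2$ and $m=(1-\gamma)r/2$ with $\gamma\in(0,1)$, it is at least
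\begin{equation}\label{eq:smallr}
1-9\,C^{1/3}d^{1/6}\,M\,(1-\gamma^2r^2)^{d/2}.
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:attack}.}
Let $2m<\rho\le1$. We call a probability measure $\nu$ on $\B_n$ \emph{$\rho$-spread} if
\begin{equation}\label{eq:spread}
\int\exp\Big[\frac d2\Big(1-\frac{\|\bfx-\bfy\|^2}{a^2}\Big)\Big]\dd\nu(\bfx)\le\frac12\Big(\frac a\rho\Big)^d
\qquad\text{for all }\bfy\in\Real^n,\ a\in[2m,\rho].
\end{equation}
Step~1 shows that conditioning $\mu$ on a set produces spread measures. In Steps~2--5 we construct, for any $\rho$-spread $\nu$, a Borel set $G$ and a Borel map $\bfu:\B_n\to\mathbb{S}_{n-1}$ such that
\begin{equation}\label{eq:half}
\nu(G)>\frac12,\qquad
\nu\{\bfx\in G:\ (\bfu(\bfx),\bfv-\bfx)>-m\}\le\big[1-(\rho-2m)^2\big]^{d/2}\quad\text{for all }\bfv\in\B_n .
\end{equation}
Step~6 applies this repeatedly to the triggers not yet covered.

\medskip
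{\it Step 1. From balls to Gaussian kernels.}
Let $a\ge2m$, and let $\zeta$ be an exponential random variable with mean $1$. By (\ref{eq:balls}), every ball of radius $t\geq 0$ has measure at most $Cr^{-d}(m^d+t^d)$. Hence
\begin{align*}
\int\exp\Big[\frac d2\Big(1-\frac{\|\bfx-\bfy\|^2}{a^2}\Big)\Big]\dd\mu(\bfx)
&=e^{d/2}\,\E\,\mu\big(\B_n(a\sqrt{2\zeta/d},\bfy)\big)\\
&\le C\Big(\frac ar\Big)^d\Big[\Big(\frac{\sqrt e}{2}\Big)^d+\Gamma\Big(\frac d2+1\Big)\Big(\frac{2e}{d}\Big)^{d/2}\Big].
\end{align*}
Stirling's inequality $\Gamma(x+1)\le\sqrt{2\pi x}\,(x/e)^xe^{1/(12x)}$ bounds the last bracket by $0.83+2.1\sqrt d\le3\sqrt d$. The integral is therefore at most $(a/r_*)^d$. Dividing by $\mu(A)$, we find that for every Borel set $A$,
\begin{equation}\label{eq:conditional}
\mu(\cdot\,|A)\ \text{ is $\rho$-spread with }\ \rho=r_*(\mu(A)/2)^{1/d},\ \text{ provided that }\rho>2m .
\end{equation}

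\medskip
{\it Step 2. The direction of the neuron.}
Fix a $\rho$-spread measure $\nu$. Let $X$ have law $\nu$, let $(B_s)$ be an independent standard Brownian motion in $\Real^n$, and put $Y_s=sX+B_s$. Define
\[
Z(s,\bfy)=\int e^{(\bfx,\bfy)-s\|\bfx\|^2/2}\,\dd\nu(\bfx),\qquad
\widehat{\bfx}(s,\bfy)=\nabla_{\bfy}\log Z(s,\bfy)\in\B_n,\qquad
\widehat X_s=\widehat{\bfx}(s,Y_s).
\]
The bridge $(Y_t-tY_s/s)_{t\le s}$ is independent of $(X,Y_s)$. By Bayes' formula, the law of $X$ given $(Y_t)_{t\le s}$ thus has the positive density
\[
L_s(\bfx)=e^{(\bfx,Y_s)-s\|\bfx\|^2/2}/Z(s,Y_s)
\]
with respect to $\nu$, and its mean is $\widehat X_s$. For $\bfx\in\B_n$ let
\[
\bfbe_s(\bfx)=\E\big[\bfx-\widehat{\bfx}(s,s\bfx+B_s)\big],\qquad
\mathcal{E}_s(\bfx)=\E\big\|\bfx-\widehat{\bfx}(s,s\bfx+B_s)\big\|^2 .
\]
These are the mean and the mean square of the error $X-\widehat X_s$ given $X=\bfx$. They are continuous in $(s,\bfx)$, and $\|\bfbe_s\|^2\le\mathcal{E}_s\le4$.

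Put $S=d\,[(2m)^{-2}-\rho^{-2}]$ and $\lambda=1-(\rho-m)^2>0$. For $s\in[0,S]$ set
\begin{equation}\label{eq:ah}
a=a(s)=\Big(\frac1{\rho^2}+\frac sd\Big)^{-1/2},\qquad
h=h(s)=\frac{a(a-m)}{\lambda+(a-m)^2},\qquad H=\int_0^Sh^2\,\dd s .
\end{equation}
The function $a$ decreases from $\rho$ to $2m$, and
\begin{equation}\label{eq:aint}
\frac12\int_0^sa(t)^2\,\dd t=d\log\frac{\rho}{a(s)} .
\end{equation}
Write $y=a-m$. Since $\rho(\rho-m)\le1$, we have $my\le m(\rho-m)\le\lambda$. This gives $0<h\le1$. It also shows that $h$ increases with $a$, because
\[
\frac{\dd}{\dd y}\,\frac{y(y+m)}{\lambda+y^2}=\frac{2\lambda y+\lambda m-my^2}{(\lambda+y^2)^2}>0 .
\]
Now define
\begin{align}
\bfth(\bfx)&=H\bfx+\int_0^S(h-h^2)\,\bfbe_s(\bfx)\,\dd s,\label{eq:theta}\\
T(\bfx)&=\int_0^S\Big(h-\frac{h^2}2\Big)\mathcal{E}_s(\bfx)\,\dd s-\frac H2(1-\|\bfx\|^2)-m\|\bfth(\bfx)\| .\label{eq:T}
\end{align}
We take $\bfu=\bfth/\|\bfth\|$ where $\bfth\ne0$, and a fixed unit vector elsewhere. In both cases $\bfth=\|\bfth\|\bfu$.

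\medskip
{\it Step 3. Triggers with large $T$ are rarely exposed.}
The innovations theorem \cite[Chapter~7]{liptser} states that $W_s=Y_s-\int_0^s\widehat X_t\,\dd t$ is a standard Brownian motion in the filtration generated by $Y$. Fix $\bfv\in\B_n$. The process $h(s)(\bfv-\widehat X_s)$ is bounded and adapted to this filtration, so
\[
\E\exp\Big[\int_0^Sh\,(\bfv-\widehat X_s,\dd W_s)-\frac12\int_0^Sh^2\|\bfv-\widehat X_s\|^2\,\dd s\Big]=1 .
\]
Substitute $\dd W_s=(X-\widehat X_s)\dd s+\dd B_s$. Given $X$, the integral against $\dd B_s$ has mean zero. Write $\bfz=\bfv-\bfx$. The conditional mean of the exponent given $X=\bfx$ is then
\[
\Xi(\bfx)=\int_0^S\Big[h\big((\bfz,\bfbe_s)+\mathcal{E}_s\big)-\frac{h^2}2\big(\|\bfz\|^2+2(\bfz,\bfbe_s)+\mathcal{E}_s\big)\Big]\dd s ,
\]
and the conditional Jensen inequality gives $\int e^{\Xi}\dd\nu\le1$. As $\|\bfv\|\le1$, we have $\|\bfz\|^2\le1-\|\bfx\|^2-2(\bfx,\bfz)$. Therefore
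\[
\Xi(\bfx)\ge T(\bfx)+\|\bfth(\bfx)\|\,\big[m+(\bfu(\bfx),\bfv-\bfx)\big].
\]
By Markov's inequality, for every real $\tau$,
\begin{equation}\label{eq:markov}
\nu\{\bfx:\ T(\bfx)\ge\tau,\ (\bfu(\bfx),\bfv-\bfx)>-m\}\le e^{-\tau}.
\end{equation}

\medskip
{\it Step 4. A spread measure cannot be denoised quickly.}
Let $A$ be a Borel set with $\nu(A)\ge1/2$, and let $\E_A$ denote expectation given $X\in A$. Put
\[
Q(s)=\int_0^s\big(\E_A\mathcal{E}_t(X)-a(t)^2\big)\dd t .
\]
We claim that
\begin{equation}\label{eq:slow}
\E_A\|X\|^2\ge\rho^2\qquad\text{and}\qquad Q(s)\ge0\ \text{ on }[0,S].
\end{equation}
Taking $\bfy=0$ and $a=\rho$ in (\ref{eq:spread}) gives $\E_A\exp[\frac d2(1-\|X\|^2/\rho^2)]\le1$. The first claim follows by Jensen's inequality.

For the second, note that $\partial_sZ+\frac12\sum_i\partial_{y_i}^2Z=0$ and $Z(0,0)=1$. It\^o's formula gives
\[
\log Z(s,Y_s)=\int_0^s(\widehat X_t,\dd Y_t)-\frac12\int_0^s\|\widehat X_t\|^2\dd t ,
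\]
and hence
\[
\log L_s(X)=\int_0^s(X-\widehat X_t,\dd B_t)+\frac12\int_0^s\|X-\widehat X_t\|^2\dd t .
\]
The stochastic integral has mean zero given $X$, so
\begin{equation}\label{eq:duncan}
\E_A\log L_s(X)=\frac12\int_0^s\E_A\mathcal{E}_t(X)\,\dd t .
\end{equation}
Consider the positive random variable
\[
R_s=\frac1{L_s(X)}\exp\Big[\frac d2\Big(1-\frac{\|X-\widehat X_s\|^2}{a(s)^2}\Big)\Big].
\]
Given $Y_s$, the factor $1/L_s$ cancels the conditional density of $X$. Thus $\E[R_s|Y_s]$ is the left-hand side of (\ref{eq:spread}) with $\bfy=\widehat X_s$ and $a=a(s)$. It follows that $\E_AR_s\le2\,\E R_s\le(a(s)/\rho)^d$. Jensen's inequality, (\ref{eq:duncan}) and (\ref{eq:aint}) now give
\[
\frac d2\Big(1-\frac{\E_A\mathcal{E}_s(X)}{a(s)^2}\Big)-\frac12\int_0^s\E_A\mathcal{E}_t(X)\,\dd t\le-\frac12\int_0^sa(t)^2\dd t .
\]
Equivalently, $Q'/a^2+Q/d\ge0$. Since $(a^{-2})'=1/d$, this says that $Q/a^2$ is nondecreasing. As $Q(0)=0$, the second claim follows.

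\medskip
{\it Step 5. The function $T$ is large on more than half of the mass.}
We have
\[
\|\bfbe_s\|\le\sqrt{\mathcal{E}_s}\le a+\frac{\mathcal{E}_s-a^2}{2a},\qquad
\|\bfx\|\le\rho+\frac{\|\bfx\|^2-\rho^2}{2\rho}.
\]
Apply the triangle inequality to (\ref{eq:theta}), using $h-h^2\ge0$, and insert these bounds into (\ref{eq:T}). The result is
\begin{equation}\label{eq:Tlower}
T(\bfx)\ge\tau+\int_0^Sk(s)\big(\mathcal{E}_s(\bfx)-a^2\big)\dd s+\frac H2\Big(1-\frac m\rho\Big)(\|\bfx\|^2-\rho^2),
\end{equation}
where
\[
k=h-\frac{h^2}2-\frac m{2a}(h-h^2),\qquad
\tau=\int_0^S\Big[h\,a(a-m)-\frac{h^2}2\big(\lambda+(a-m)^2\big)\Big]\dd s .
\]
Regard $k$ as a function of $h\in[0,1]$ and $\omega=m/(2a)\in(0,1/4]$. It vanishes at $h=0$, and
\[
\partial_hk=1-\omega-h(1-2\omega)\ge\omega>0,\qquad \partial_\omega k=-(h-h^2)\le0 .
\]
As $s$ grows, $h$ decreases and $\omega$ increases. So $k(s)$ is nonnegative and nonincreasing, and by (\ref{eq:slow}),
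\[
\int_0^SkQ'\,\dd s=k(S)Q(S)-\int_0^Sk'Q\,\dd s\ge0 .
\]
Averaging (\ref{eq:Tlower}) and using the first part of (\ref{eq:slow}), we obtain $\E_AT(X)\ge\tau$ whenever $\nu(A)\ge1/2$. This is impossible for $A=\{T<\tau\}$. Hence $G=\{T\ge\tau\}$ has $\nu(G)>1/2$.

To estimate $\tau$, insert the value of $h$ and change variables, with $\dd s=-2d\,a^{-3}\dd a$:
\[
\tau=d\int_{2m}^{\rho}\frac{(a-m)^2}{a\,[\lambda+(a-m)^2]}\,\dd a .
\]
Here $(a-m)^2/a\ge a-2m$, and
\[
\lambda+(a-m)^2=1-(\rho-a)(\rho+a-2m)\le1-(\rho-a)(\rho+a-4m)=1-(\rho-2m)^2+(a-2m)^2 .
\]
Consequently
\[
\tau\ge d\int_0^{\rho-2m}\frac{t\,\dd t}{1-(\rho-2m)^2+t^2}=-\frac d2\log\big[1-(\rho-2m)^2\big].
\]
Together with (\ref{eq:markov}), this proves (\ref{eq:half}).

\medskip
{\it Step 6. Covering all triggers.}
Let $A_0=\B_n$. Given $A_j$, put $\alpha_j=\mu(A_j)$ and $\rho_j=r_*(\alpha_j/2)^{1/d}$. If $\rho_j\le2m$, let $\bfu$ be constant on $A_j$ and stop. Otherwise $\mu(\cdot\,|A_j)$ is $\rho_j$-spread by (\ref{eq:conditional}), and (\ref{eq:half}) provides a set $G_j$ and a map $\bfu_j$. Set $\bfu=\bfu_j$ on $A_j\cap G_j$ and continue with $A_{j+1}=A_j\setminus G_j$. Since $\alpha_{j+1}<\alpha_j/2$ and $m>0$, the procedure stops after finitely many stages. It uses neither $\mathcal{V}$ nor $M$.

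Let $f(\alpha)$ be the integrand of $\Psi_d(M,r_*,2m)$. By (\ref{eq:detect}), (\ref{eq:half}) and the union bound, the triggers that are treated at stage $j$ and exposed by $\mathcal{V}$ have $\mu$-measure at most $\alpha_jf(\alpha_j/2)$. This includes the last stage, where $f(\alpha_j/2)=1$. The function $f$ is nonincreasing, and the intervals $(\alpha_j/4,\alpha_j/2]$ are disjoint. So the attack fails with probability at most
\[
\sum_j\alpha_jf(\alpha_j/2)\le4\sum_j\int_{\alpha_j/4}^{\alpha_j/2}f\,\dd\alpha\le4\Psi_d(M,r_*,2m).
\]
Rescaling $\alpha$ by the factor $3C\sqrt d$ gives the inequality in (\ref{eq:main}). Splitting the integral according to whether $r_*\alpha^{1/d}<\rho$ gives (\ref{eq:split}).

Finally, let $r\le1/2$ and $r-2m=\gamma r$. The function $\phi(t)=-\frac12\log[1-(t-2m)_+^2]$ satisfies $t\phi'(t)\le r^2/(1-r^2)\le1/3$ on $(0,r]$. Hence $\phi(r)-\phi(t)\le\frac13\log(r/t)$, and
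\[
f(\alpha)\le M(1-\gamma^2r^2)^{d/2}\,(3C\sqrt d/\alpha)^{1/3}.
\]
Integrating and using $6\cdot3^{1/3}<9$, we obtain (\ref{eq:smallr}). $\square$

\medskip
Information at one scale is already enough for an attack.

\begin{cor}\label{cor:discrete}
Let $r\in(0,1)$ and $\eta\in(0,1/8]$, and suppose that every ball of radius $r$ has $\mu$-measure at most $\eta$. Then there is a single-neuron attack with margin $r/8$ that solves Problem~\ref{problem} with probability at least
\[
1-17M\eta^{r^2/17}.
\]
\end{cor}

{\it Proof of Corollary \ref{cor:discrete}.}
Assumption~\ref{assume} holds with $C=1$, $m=r/8$ and $d=\log(1/\eta)/\log8\ge1$. By (\ref{eq:split}) with $\rho=3r/4$, the probability of failure is at most $12\sqrt d\,(3/4)^d+4Me^{-dr^2/8}$. The first term is at most $13e^{-d/8}$, because $\sqrt d\,e^{-cd}\le(2ec)^{-1/2}<1.07$ for $c=\log\frac43-\frac18$. It remains to note that $r<1$ and $8\log8<17$. $\square$

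\medskip
For example, the attacker may pick the trigger uniformly from any list of $N\ge8$ inputs whose feature vectors are more than $2r$ apart. Then $\eta=1/N$.

\begin{rem}\normalfont
A new neuron is necessary. Let $r\le1/2$ and $\|\bfc\|=1/2$, and let $\mu$ be the equal mixture of the equidistributions in $\B_n(r,\bfc)$ and $\B_n(r,-\bfc)$. Assumption~\ref{assume} holds with $d=n$ and $C=1$. Suppose that $\bfw$ is a positive multiple of $\bfx'-\bfz$ for a fixed center $\bfz$, as in \cite{THG} and in Algorithms~1 and~2 of \cite{feasibility}. By symmetry we may assume that $\|\bfc-\bfz\|\ge1/2$. Put
\[
\bfv=\bfc+\frac{\bfc-\bfz}{2\|\bfc-\bfz\|}\in\B_n .
\]
The ball with diameter $[\bfz,\bfv]$ contains $\B_n(1/2,\bfc)$, and its points satisfy $(\bfx'-\bfz,\bfv-\bfx')\ge0$. For these triggers $\mathfrak{A}(\bfv)\ge\mathfrak{A}(\bfx')$. So the single point $\bfv$ exposes the attack with probability at least $1/2$.

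In contrast, take $n=1000$, $r=1/2$ and $\gamma=0.9$ in (\ref{eq:smallr}). No set of $10^{45}$ points exposes the new neuron with probability above $0.01$.
\end{rem}

\begin{rem}\normalfont
The greater generality does not require larger weights. For a trigger of norm $r$, the ReLU neurons of \cite{THG,feasibility} have $D\|\bfw\|\ge2\Delta/((1-\gamma)r)$. The ReLU neuron in (\ref{eq:smallr}) has $D\|\bfw\|=2(\Delta-\varepsilon)/((1-\gamma)r)$, and it attains the rate (\ref{eq:sphere}) with $d$ in place of $n$.
\end{rem}

\section{Limits of Single-Neuron Attacks}\label{sec:limits}

We now take the owner's side. The next statement shows that flat $d$-dimensional balls are essentially the least favorable distributions allowed by Assumption~\ref{assume}.

\begin{thm}\label{thm:limits}
Let $2\le d\le n$ be integers, $r\in(0,1]$ and $m\ge0$. Let $\mu$ be the equidistribution in $\B_n(r,0)\cap U$, where $U$ is a $d$-dimensional linear subspace, so that (\ref{eq:balls}) holds with $C=1$ for all $t>0$. Consider any measurable, possibly randomized, rule that assigns to $\bfx'$ a neuron (\ref{eq:neuron}) with margin $m$ at $\bfx'$. Then for every $M$ there is a set $\mathcal{V}\subset\B_n$ of at most $M$ points on which the rule fails with probability at least
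\begin{equation}\label{eq:lower}
\E\Big[1-\exp\Big(-\frac{M}{\sqrt{2\pi d}}\big[1-(\|\bfx'\|-m)_+^2\big]^{d/2}\Big)\Big]\;\ge\;\frac{\Psi_d(M,r,m)}{4\sqrt d}.
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:limits}.}
Fix $\bfx'$ and the neuron. We first check that $(\bfw,\bfv-\bfx')>-m\|\bfw\|$ implies $\mathfrak{A}(\bfv)>\varepsilon$. If the inner product is nonnegative, this follows from the monotonicity of $g$. Otherwise the projection of $\bfv$ onto the line $\bfx'+\Real\bfw$ is at distance less than $m$ from $\bfx'$, and $\mathfrak{A}$ takes the same value there as at $\bfv$.

Let $\bfv$ be equidistributed on the unit sphere of $U$, and let $\bfw_U$ be the orthogonal projection of $\bfw$ onto $U$. If $\bfw_U=0$, then $\mathfrak{A}(\bfv)=\mathfrak{A}(\bfx')>\varepsilon$. If not, then $\mathfrak{A}(\bfv)>\varepsilon$ on the cap
\[
(\bfw_U,\bfv)>t\|\bfw_U\|,\qquad t=(\|\bfx'\|-m)_+ .
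\]
The area of a cap is at least that of its base. In either case, then, $\bfv$ exposes the attack with probability at least
\[
\frac{V_{d-1}(\B_{d-1})}{d\,V_d(\B_d)}(1-t^2)^{(d-1)/2}\ge\frac{(1-t^2)^{d/2}}{\sqrt{2\pi d}},
\]
where we used $\Gamma(x+1)\ge\sqrt x\,\Gamma(x+\frac12)$.

Let $\mathcal{V}$ consist of $M$ independent copies of $\bfv$. The probability of failure, averaged over $\mathcal{V}$, is at least the left-hand side of (\ref{eq:lower}). Some realization of $\mathcal{V}$ therefore attains this bound. The inequality in (\ref{eq:lower}) holds because $(\|\bfx'\|/r)^d$ is uniform on $[0,1]$, $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$ for $x\geq0$, and $(1-e^{-1})/\sqrt{2\pi}>1/4$. $\square$

\medskip
Let $P^*(d,r,M)$ be the infimum over single-neuron rules of the probability of failure against the worst set of at most $M$ points, maximized over all $n$ and all $\mu$ that satisfy (\ref{eq:balls}) with $C=1$ for every $t>0$. Letting $m\to0$ in Theorem~\ref{thm:attack} and taking $m=0$ in Theorem~\ref{thm:limits} gives the following.

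\begin{cor}\label{cor:minimax}
For all integers $d\ge2$ and $M\ge1$, and all $r\in(0,1]$,
\[
\frac{1}{4\sqrt d}\,\Psi_d(M,r,0)\le P^*(d,r,M)\le12\sqrt d\;\Psi_d(M,r,0).
\]
\end{cor}

\begin{rem}\normalfont
Fix $C$, $r<1$ and $q\in(0,1)$, let $M=\lceil(1-q^2)^{-d/2}\rceil$, and let $d\to\infty$ with $n$ arbitrary. If $q<r$, then for any fixed $m<(r-q)/2$ the bound (\ref{eq:split}), with $q+2m<\rho<r$, tends to $1$ exponentially fast. If $q>r$, the left-hand side of (\ref{eq:lower}) tends to $1$ even for $m=0$. The critical size of the validation set is thus
\[
M=(1-r^2)^{-(1+o(1))d/2}.
\]
For $q<r$, the left-hand side of (\ref{eq:lower}) still tends to $1$ if $m>r-q$. The Lipschitz constant $(\Delta-\varepsilon)/m$ of our ReLU neuron is therefore asymptotically within a factor of two of the best that can be guaranteed.
\end{rem}

\begin{rem}\normalfont
By Laplace's method, $\Psi_d(M,r,0)$ has the exponential order of
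\[
\max_{0\le\rho\le r}\;(\rho/r)^d\min\big\{1,M(1-\rho^2)^{d/2}\big\}.
\]
This is at most $M(2r)^{-d}$, the bound given by the argument of \cite{THG} as $\gamma\to1$. Equality holds only if $r\ge1/\sqrt2$ and $M\le2^{d/2}$. In that range the older argument has the right exponent and a smaller prefactor than ours. Elsewhere its exponent is not sharp.

In the original setting, $d=n$ and $C=r=1$, take $\rho=1-(\log n)/n$ and $m=(\log n)/(2n)$ in (\ref{eq:split}). The attack then succeeds with probability tending to $1$ for $M\le(n/(5\log n))^{n/2}$. On the other hand, $1-\|\bfx'\|^2\ge1/(n\log n)$ with probability tending to $1$, so by (\ref{eq:lower}) the owner needs no more than $\lceil(2n\log n)^{n/2}\rceil$ points. The critical size is thus $n^{(1+o(1))n/2}$, far above the value $2^n$ at which (\ref{eq:old}) becomes void. For this rotation-invariant distribution, the attacker's half of the statement can also be deduced from \cite[Theorem~1]{feasibility} by conditioning on $\|\bfx'\|$.
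\end{rem}

\section{Conclusion}\label{sec:conclusion}

A single-neuron stealth attack needs only a trigger distribution that gives small probability to small balls. Under this condition, the attacker does as well, up to a factor polynomial in $d$, as with a trigger equidistributed in a flat $d$-dimensional ball. The dimension of the feature space does not enter the bounds. A system is therefore not protected merely because its reachable features form a thin, curved or discrete set.

Three questions are left open. The two bounds in Corollary~\ref{cor:minimax} differ by the factor $48d$. We do not know whether $2m$ can be replaced by $m$ in (\ref{eq:main}), which would make the exponent sharp for each fixed bound on the weights. Finally, the direction (\ref{eq:theta}) is built from conditional means under the trigger distribution. These are softmax averages when the triggers come from a finite list, but we make no claim about the cost of computing them in general.

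\begin{thebibliography}{99}

\bibitem{szegedy} C.~Szegedy et al., ``Intriguing properties of neural networks,'' arXiv:1312.6199, 2013.

\bibitem{gu} T.~Gu, B.~Dolan-Gavitt, and S.~Garg, ``BadNets: Identifying vulnerabilities in the machine learning model supply chain,'' arXiv:1708.06733, 2017.

\bibitem{goldwasser} S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir, ``Planting undetectable backdoors in machine learning models,'' arXiv:2204.06974, 2022.

\bibitem{bogdanov} A.~Bogdanov, A.~Rosen, and N.~Vafa, ``Statistically undetectable backdoors in deep neural networks,'' arXiv:2607.09532, 2026.

\bibitem{THG} I.~Y. Tyukin, D.~J. Higham, and A.~N. Gorban, ``On adversarial examples and stealth attacks in artificial intelligence systems,'' in \emph{Proc. IJCNN}, 2020.

\bibitem{elekes} G.~Elekes, ``A geometric inequality and the complexity of computing volume,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.

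\bibitem{gorban2018} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin, ``Correction of AI systems by linear discriminants: Probabilistic foundations,'' \emph{Information Sciences}, vol.~466, 2018.

\bibitem{grechuk} B.~Grechuk, A.~N. Gorban, and I.~Y. Tyukin, ``General stochastic separation theorems with optimal bounds,'' \emph{Neural Networks}, vol.~138, 2021; arXiv:2010.05241.

\bibitem{feasibility} I.~Y. Tyukin, D.~J. Higham, A.~Bastounis, E.~Woldegeorgis, and A.~N. Gorban, ``The feasibility and inevitability of stealth attacks,'' \emph{IMA J. Appl. Math.}, vol.~89, 2024; arXiv:2106.13997.

\bibitem{sutton} O.~J. Sutton, Q.~Zhou, W.~Wang, D.~J. Higham, A.~N. Gorban, A.~Bastounis, and I.~Y. Tyukin, ``Stealth edits to large language models,'' in \emph{Proc. NeurIPS}, 2024; arXiv:2406.12670.

\bibitem{fewshot} A.~N. Gorban, B.~Grechuk, E.~M. Mirkes, S.~V. Stasenko, and I.~Y. Tyukin, ``High-dimensional separability for one- and few-shot learning,'' arXiv:2106.15416, 2021.

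\bibitem{oneshot} ``One-shot separation theorems,'' arXiv:2612.31976, 2026.

\bibitem{barany} I.~B\'ar\'any and Z.~F\"uredi, ``Approximation of the sphere by polytopes having few vertices,'' \emph{Proc. Amer. Math. Soc.}, vol.~102, 1988.

\bibitem{eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{elalaoui} A.~El~Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inform. Theory}, vol.~68, 2022.

\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, 2013.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai, ``The CLT in high dimensions: Quantitative bounds via martingale embedding,'' \emph{Ann. Probab.}, vol.~48, 2020.

\bibitem{zakai} M.~Zakai and J.~Ziv, ``Lower and upper bounds on the optimal filtering error of certain diffusion processes,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, 1972.

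\bibitem{duncan} T.~E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, 1970.

\bibitem{liu} J.~Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv preprint, 2025.

\bibitem{kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, 1934.

\bibitem{liptser} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd~ed. Springer, 2001.

\end{thebibliography}

\end{document}
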